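# Can a cluster keep up with a changing Steiner tree?

Claude

*Autonomous unpublished manuscript*

## (Lower bounds in the $k$-machine model)

**Abstract.** A cluster of $k$ machines can maintain a minimum spanning tree (MST) in linear space while absorbing $k$ updates every $O(1)$ rounds. Gilbert and Li, who proved this, proposed extending it to Steiner trees. We show how far such an extension can go when each tree edge must be known at one of its endpoints.

With linear space, free preprocessing, and $k$ between a large constant and $n^{1/2-\delta}$, an $\alpha$-approximation needs $\Omega(\log n/\alpha)-O(1)$ rounds per $k$ updates. For terminal updates, the best ratio attainable at the speed of MST is $\Theta(\log n)$. Exact trees are much slower. With near-linear space, free preprocessing and $\operatorname{polylog} n\le k\le n^{1/3-\delta}$, moving two terminals in a planar graph takes $\sqrt n/k^{3/2}$ rounds, and this is tight up to $n^{o(1)}$. Finally, if initialisation must be as fast as for MST, every constant approximation needs polynomially many rounds per update, for $k$ between 12 and a small power of $n$. All the lower bounds are unconditional and also hold for edge updates.

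## 1 Introduction

Suppose that an $n$-vertex graph is scattered over $k$ machines, and that each pair of machines can exchange $O(\log n)$ bits per round. Gilbert and Li [GL20] showed that this cluster can maintain an MST very quickly. After $O(n/k+\log n)$ rounds of initialisation, it processes $k$ updates in $O(1)$ rounds, with a constant-factor space overhead. Their first suggestion for future work is to carry this over to Steiner trees, where only a set of terminals has to be connected.

There is reason for optimism. Local computation is free in this model, so NP-hardness is no obstacle in itself. Moreover, at $k$ updates per round, every machine can hear about every update. Can Steiner trees be maintained as quickly as spanning trees?

Our main result is that this speed costs a logarithmic approximation factor. With linear space, and $k$ between a large constant and $n^{1/2-\delta}$, an $\alpha$-approximation needs $\Omega(\log n/\alpha)-O(1)$ rounds per batch of $k$ updates. The bound allows randomisation, amortisation and unlimited preprocessing. For terminal updates, a preprocessed low-stretch spanning tree gives ratio $O(\log n)$ in $O(1)$ rounds, so the threshold is tight (Section 6).

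For exact solutions the gap is polynomial, even with two terminals in a planar graph. With near-linear space, unlimited preprocessing and $\operatorname{polylog} n\le k\le n^{1/3-\delta}$, we determine the cost of a terminal update to be $\sqrt n/k^{3/2}$ rounds, up to a factor $n^{o(1)}$ (Section 5). The lower bound also applies to the classical MST-based 2-approximation [KMB81], which returns a shortest path when there are two terminals.

Both bounds come from the same difference between the two problems. An update changes $O(1)$ edges of an MST, but it can add a long path to a Steiner tree, and that path concerns most of the machines. We build graphs in which a machine has no room to remember which paths use its vertices, so it must be told again each time.

Finally, we charge for preprocessing. If initialisation takes $O(n/k+\log n)$ rounds, then for $k$ between 12 and a small power of $n$, every constant approximation needs polynomially many rounds per update, even with unlimited space (Section 7).

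## 2 Background and Related Work

The $k$-machine model is due to Klauck et al. [KNPR15]. Their MST lower bound counts the information that one machine must receive, a method generalised in [PRS18]. We use the same principle, but our machines may have learned about the whole graph in advance, so the argument has to rest on what they can store.

Batch-dynamic spanning forests have since been studied further in the MPC model [NO21]. For dynamic matching, Robinson and Zhu [RZ25] prove a polynomial lower bound for a single update. It assumes an adversarial partition and output-stable algorithms that keep no auxiliary state. We know of no earlier bounds for dynamic Steiner trees in the $k$-machine model.

Terminal updates were introduced by Imase and Waxman [IW91]. Sequential constant approximations with sublinear update time are known for terminal updates [ŁOPSZ15] and edge updates [GHMY26]. Conditional lower bounds are known for the exact two-terminal problem [AMV17] and for dynamic planar distances [AD16]. These concern computation time, which our model does not charge.

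Several of our ingredients have precedents:

- High girth gives lower bounds for universal Steiner trees [BCK11] and pairwise spanners [NS24]. It was combined with set disjointness for distance oracles [SVY09].
- Straight lines serve as unique shortest paths in distance preserver constructions [CE06].
- Greedy covering by shortest paths appears in hopset constructions [BW23].
- Solving a network design problem on a random tree is standard [Bar96].

## 3 Models and Problems

### $k$-Machine Model

The graph has $n$ vertices, $m$ edges, maximum degree $\Delta$, and positive integer weights bounded by a polynomial in $n$. A word has $O(\log n)$ bits. Throughout, $n$ is sufficiently large.

**Graph distribution:** Each vertex is *hosted*, with its incident edges, by an independent uniformly random machine. The machines know this assignment and share an unlimited random string. We write $\rho$ for the assignment together with the string. The graph and the updates are independent of $\rho$.

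**Communication:** In each round, each machine may send one word to each other machine. Local computation is free.

**Space restrictions:** Let $\mu_i$ count the vertices and edges hosted by machine $i$. An algorithm has **blow-up** $\lambda\ge2$ if, between batches, the entire state of machine $i$ fits in $\lambda(\mu_i+m/k+\Delta+k)$ words. *Linear space* means $\lambda=O(1)$, as in [GL20]. *Near-linear space* means $\lambda=\operatorname{polylog} n$.

**Preprocessing:** Except in Section 7, the initial states may be arbitrary functions of the graph and $\rho$.

### Dynamic Steiner Tree

A **terminal update** adds or removes a terminal and arrives at its host. The terminals always lie in one component. After each batch of updates, every machine reports some of the edges it hosts, and the output is the union of the reports. An algorithm is an **$\alpha$-approximation** if, for every input and every batch, with probability at least $2/3$ the output is a tree that spans the terminals and has weight at most $\alpha\cdot\mathrm{OPT}$. It is **exact** if $\alpha=1$.

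Gilbert and Li use the stronger **both-endpoint rule**, under which both hosts report each tree edge. Our algorithms obey this rule. Among our lower bounds, only Proposition 5.2 assumes it.

**Edge updates.** Each of our hard sequences moves at most $k/2$ terminals around and leaves any others fixed. Multiply all weights by $n^2$, and represent each moving terminal by a new permanent terminal attached by an edge of weight 1. A move is then an edge deletion and an edge insertion. This preserves planarity and exactness. It changes $\alpha$ by a factor of at most $1+1/n$, changes $\lambda$ by a constant factor, and costs $O(1)$ rounds to broadcast each batch. Hence the lower bounds also hold for edge updates with fixed terminals.

## 4 Preliminaries

### Routing

**Lemma 4.1** (Rerouting lemma [GL20]). *Any $B$ independent broadcasts or max computations take $O(B/k+1)$ rounds.*

We also use two standard consequences of the Chernoff bound. Each takes $O(x/k+\log n)$ rounds with high probability.

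- If each machine sends and receives at most $x$ words, all of them can be delivered through random intermediate machines.
- If the cells of a read-only array are stored on random machines, each machine can read $x$ cells whose addresses do not depend on this placement. We call such an array *shared*.

### Chains

Our lower bounds in Sections 5 and 6 use the following setup. A **chain instance** consists of:

- a random $n$-vertex graph $G$ with $O(n)$ edges and maximum degree $O(n/k)$;
- a fixed set $\mathcal C$ of vertex-disjoint $k$-edge paths, called **chains**, contained in every outcome of $G$;
- terminal sets $U_1,\dots,U_D$ of equal size at most $k/2$, and sets $Z_1,\dots,Z_D\subseteq\mathcal C$, all determined by $G$.

Let $Z=\{(q,C):C\in Z_q\}$. A **sweep** is a sequence of $D$ batches, the $q$-th of which changes the terminal set to $U_q$.

**Lemma 4.2.** *Let $k\le\sqrt n$ and $p\le1/2$. Suppose that:*

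1. *$\Pr[A\subseteq Z]\le p^{|A|}$ for every fixed set $A$.*
2. *Every $\alpha$-approximate tree for $U_q$ contains at least $\frac38|Z_q|$ chains of $Z_q$ entirely, and meets at most $f$ chains outside $Z_q$.*

*Then, for any $\alpha$-approximation with blow-up $\lambda$, the expected number $T$ of rounds in a sweep satisfies*
$$\mathbb E|Z|\cdot\log\frac1p\;\le\;c\left(\sqrt p\,fD+\Big(\frac{\lambda n}{k}+kT+kD\Big)\log n\right),$$
*where $c$ is a constant.*

The lemma applies to every sweep of an arbitrarily long repetition. It therefore bounds expected amortised cost.

*Proof.* Let $B_i$ be the set of pairs $(q,C)$ such that batch $q$ is answered correctly and machine $i$ then reports an edge of $C$. Let $A_i=B_i\cap Z$.

We first find a machine for which $A_i$ is large. Suppose a chain has $s_i$ vertices on machine $i$. Then $\mathbb E\sum_i s_i^2=2(k+1)\le3k$. Call the chain *scattered* if $\sum_i s_i^2\le300k$. This event has probability at least $0.99$ and is independent of $G$. If a scattered chain lies in the output, the set $J$ of machines reporting its edges satisfies
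$$k\le\sum_{i\in J}2s_i\le2\sqrt{300k|J|},$$
so $|J|\ge k/1200$. By condition 2,
$$\sum_i\mathbb E|A_i|\ge\left(\frac23\cdot\frac38-0.01\right)\frac{k}{1200}\,\mathbb E|Z|=\frac{k}{5000}\,\mathbb E|Z|.$$
Fix $i$ with $\mathbb E|A_i|\ge\mathbb E|Z|/5000$.

Next we show that $B_i$ has high entropy. Since $Z$ is independent of $\rho$, condition 1 gives $\Pr[A_i=A\mid\rho]\le p^{|A|}$. Hence $H(A_i\mid\rho)\ge\mathbb E|A_i|\log(1/p)$. Given $B_i$, encode $A_i$ using the distribution that keeps each element of $B_i$ independently with probability $\sqrt p$. We have $|B_i\setminus A_i|\le fD$ and $\log\frac1{1-\sqrt p}\le3\sqrt p$, so
$$H(A_i\mid B_i)\le\tfrac12\,\mathbb E|A_i|\log(1/p)+3\sqrt p\,fD.$$
Subtracting gives
$$H(B_i\mid\rho)\ge10^{-4}\,\mathbb E|Z|\log(1/p)-3\sqrt p\,fD.$$

Finally, given $\rho$, the set $B_i$ is determined by the state of machine $i$ before the sweep, the $D$ batches, the messages it receives during each batch, and $D$ bits indicating the correct batches. These have a self-delimiting encoding of expected length $O((\lambda n/k+kD+kT)\log n)$. ∎

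## 5 Dynamic Steiner Tree: A Few Updates at a Time

We begin with exact solutions and batches of constant size. This section proves the following theorem.

**Theorem 5.1.** *Consider terminal updates in planar graphs, with free preprocessing.*

*(a) There is a constant $C_0$ such that, for $(C_0\lambda\log n)^3\le k\le n^{1/3}$, every exact algorithm with blow-up $\lambda$ needs*
$$\Omega\!\left(\frac{\sqrt n}{k^{3/2}\,\lambda^{1/2}\log^{3/2}n}\right)-1$$
*expected amortised rounds per batch of four updates, even with two terminals.*

*(b) For $k\le\sqrt n$ and at most three terminals, there is an exact algorithm that, with high probability, uses near-linear space and $n^{o(1)}(1+\sqrt n/k^{3/2})$ rounds per batch.*

### 5.1 Many terminals

As a warm-up, we show that with many terminals a tiny batch can cost about as much as building an MST from scratch. The instance adapts that of [KNPR15].

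**Proposition 5.2.** *Let $C_0\lambda\log n\le k\le\sqrt n$, for a large constant $C_0$. Under the both-endpoint rule, an exact algorithm for general graphs with blow-up $\lambda$ needs $\Omega(n/(k\log n))$ expected amortised rounds per batch of two updates.*

*Proof.* Let $D=\lfloor C_0\lambda\log n\rfloor$ and $N=n-D-1$. Join a hub to $N$ leaves by edges of weight $n+1$. Join each of $D$ further vertices $x_q$ to the hub and to a uniformly random set of leaves, by edges of weight $n$. In batch $q$ of a sweep, the terminals are the hub, the leaves and $x_q$.

A tree with an extra vertex weighs at least $(N+2)n>(N+1)(n+1)$, so the optimum is the MST of the terminals. It uses the hub edge of a leaf exactly when that leaf is not adjacent to $x_q$. Thus each correct batch reveals $N$ independent fair bits to the hub's host.

Given $\rho$, the set of correct batches and the bits they reveal have entropy at least $\frac23DN$. The host's state has expected size $O(\lambda n)$ words, since $m=O(nk)$. A sweep of expected length $T$ therefore satisfies $DN=O(\lambda n\log n+D+kT\log n)$. For large $C_0$, the claim follows. ∎

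### 5.2 Two terminals in the plane

Let $h=\lfloor C_0\lambda\log n\rfloor$, so that $h^3\le k$. Let $M=\lfloor\sqrt{n/(7hk)}\rfloor$ and $\eta=n^{-3}$. We construct the graph in four steps.

1. **Lines.** Draw the $D=h^2M$ lines $y=jx+b$, for $j\in[h]$ and $b\in[hM]$, over $0\le x\le M+1$. The points of $[M]\times[2hM]$ are **sites**. Each line passes through $M$ sites. Put a node at each endpoint, crossing and site on a line. Their $x$-coordinates have denominators at most $h$, so distinct ones differ by at least $1/h^2$.

2. **Clusters.** For each site $v$ and line through $v$, toss a fair coin to decide whether the line *visits* or *avoids* $v$. Near $v$, translate the avoiding lines upward by $\eta$. Replace the node $v$ by a *cluster*, consisting of the crossings of these local lines and their points with the same $x$-coordinate as $v$. The $x$-coordinates in a cluster are within $\eta$ of that of $v$, and distinct ones differ by at least $\eta/h^2$.

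3. **Edges.** Join consecutive nodes of each line. An edge with slope $i$ and horizontal extent $\xi$ has length $(h^2+i^2)\xi$, where the slope of an edge means that of its line. Edges inside a cluster are *short* and have $\xi\ge\eta/h^2$. The others are *long* and have $\xi\ge1/(2h^2)$.

4. **Chains.** Replace the node at each visited site by a chain of length zero. Edges from the left attach to its first vertex, and edges to the right attach to its last. An unvisited site gets an unattached chain. Chain vertices have fixed names.

The graph is planar, because the lines leave a cluster in the same cyclic order in which they left its site. Its maximum degree is at most $2h$. It has at most
$$2hM^2(k+1)+D^2/2+D(M+2)\le7hM^2k\le n$$
vertices, and we pad it with isolated ones.

**Lemma 5.3.** *The path $P$ that follows a line is shorter, by at least $\eta/h^2$, than every other path between its endpoints.*

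*Proof.* Let the line have slope $j$. For a vertex at $(x,y)$, put $y^*=y-\eta$ if it is in the cluster of a site that this line avoids, and $y^*=y$ otherwise. Chain vertices have the coordinates of their site. Define the potential
$$\varphi=(h^2-j^2)x+2jy^*.$$
The *reduced length* of a step is its length minus the increase in $\varphi$. It suffices to compare reduced lengths of paths from the left endpoint to the right one.

Along an edge of slope $i$ and extent $\xi$, the value $y^*$ increases by $i\xi+e$. Here $e=0$ for short edges and edges of $P$, and $|e|\le2\eta$ otherwise. The reduced length is $(i-j)^2\xi-2je$ going right, and at least $\xi+2je$ going left. Chains have reduced length 0, and so does $P$.

Any other path uses a non-chain edge outside $P$. Suppose first that all such edges are short. They then lie in clusters on $P$, so their slopes differ from $j$. Each contributes at least $\eta/h^2$, and no edge contributes a negative amount.

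Otherwise, take the first long edge outside $P$. It starts on $P$ or in a cluster on $P$, so its slope differs from $j$. The total reduced length is then at least $1/(2h^2)-4h\eta n\ge\eta/h^2$. ∎

*Proof of Theorem 5.1(a).* Multiply the lengths by $n^6$ and round up to positive integers. The scaled gap is at least $n^2$, and rounding changes a path by at most $n$. So each line remains a unique shortest path.

Let $U_q$ be the endpoints of line $q$, and let $Z_q$ be the chains it visits. Lemma 4.2 applies with $p=1/2$ and $f=0$, and gives
$$DM/2\le c\,(\lambda n/k+kT+kD)\log n.$$
We have $n/k\le28hM^2=28DM/h$. For large $C_0$, the space term on the right is therefore at most $DM/4$. Hence $T/D\ge M/(4ck\log n)-1$, where $M=\Theta(\sqrt{n/(\lambda k\log n)})$. ∎

### 5.3 A matching algorithm

Let $\beta=\lceil\sqrt{n/k}\rceil$. We aim for $n^{o(1)}(\beta/k+1)$ rounds. We may assume that the graph is connected, by adding heavy edges. We may also assume that shortest paths are unique, by scaling and perturbing the weights using the isolation lemma [MVV87].

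The next lemma lets us describe a long path briefly.

**Lemma 5.4.** *For every edge set $E'$ and integer $\tau\ge1$, there are at most $|E'|/\tau$ disjoint ordered lists of edges of $E'$ with the following property. Every shortest path meets each list in an interval, and contains fewer than $\tau$ unlisted edges of $E'$.*

*Proof.* While some shortest path contains at least $\tau$ unlisted edges of $E'$, list those edges in path order. By uniqueness, two shortest paths intersect in a subpath, which gives the interval property. ∎

**Data structures.** Preprocessing builds three objects, all in near-linear space.

1. A cover of the edges by $O(k)$ *regions*, each with $O(n/k)$ edges and $O(\beta)$ boundary vertices, which are the vertices shared with other regions. This is the $r$-division of [Fre87] with $r=\lceil n/k\rceil$. Each machine stores $O(1)$ regions and is their *manager*. Each edge is assigned to one region containing it.

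2. The exact planar distance oracle of Long and Pettie [LP21, Theorem 1.1], which has $n\log^{2+o(1)}n$ words and query time $n^{o(1)}$. We store it as a shared array.

3. Lists from Lemma 5.4. Applying it to all edges with $\tau=\beta k$ gives $O(\beta)$ *global* lists. Applying it to the remaining edges of each region with $\tau=\beta$ gives $O(\beta)$ *local* lists per region. Each leftover edge becomes a further one-element local list. We concatenate all local lists into a shared array. The hosts and the manager of an edge record its list and position.

**Finding the tree.** Broadcast the terminals. Each manager makes $O(\beta)$ oracle queries in parallel, to learn the distances from the terminals to its boundary vertices. This takes $n^{o(1)}(\beta/k+1)$ rounds. It can then compute locally the distances from the terminals to all vertices of its regions.

One min computation finds a vertex $z$ minimising the sum of these distances. A tree with at most three leaves has at most one branching vertex, so the shortest paths from $z$ to the terminals form an optimal Steiner tree. After also learning the distances from $z$, each manager knows which of its edges lie on each of these paths.

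**Telling the hosts.** Consider one such path $P$. It has fewer than $\beta k$ non-global edges, and those in any one region form $O(\beta)$ intervals of the shared array.

1. For each global list, the managers compute and broadcast the first and last positions on $P$. By Lemma 4.1, this settles all global edges in $O(\beta/k+1)$ rounds.
2. Each manager broadcasts the total length of its local intervals. This numbers the non-global edges of $P$ consecutively. Machine $i$ becomes responsible for the numbers in $((i-1)\beta,i\beta]$.
3. Managers cut their intervals accordingly and send each piece, as a pair of array positions, to the responsible machine. Each machine sends $O(\beta+k)$ pieces and receives at most $\beta$.
4. Each machine reads its at most $\beta$ edges from the array and sends each to both hosts. These edges lie on a path and do not depend on the assignment. So each host receives $O(\beta+\log n)$ of them with high probability.

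These steps take $O(\beta/k+\log n)$ rounds, which proves Theorem 5.1(b). ∎

## 6 Batch Dynamic Steiner Tree

We now come to the main result, which concerns approximation and batches of $k$ updates.

**Theorem 6.1.** *Consider terminal updates in general graphs, with free preprocessing.*

*(a) For every constant $\delta>0$ there is a constant $C_0$ such that, for $C_0\lambda\le k\le n^{1/2-\delta}$, every $\alpha$-approximation with blow-up $\lambda$ needs*
$$\Omega\!\left(\frac{\log n}{\alpha\log\lambda}\right)-O(1)$$
*expected amortised rounds per batch of $k$ updates.*

*(b) There is an $O(\log n)$-approximation that uses linear space and $O(1)$ rounds per batch of $k$ updates.*

For (a), we place terminals at regular intervals along a long path. High girth forces a good tree to contain much of this path. Random permutations then ensure that a machine needs $\Omega(\log n)$ bits, on average, for each chain of the path that it reports.

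### 6.1 The construction

We use the following version of a construction of Margulis [Mar82], proved in the appendix.

**Lemma 6.2.** *For $d\ge54$ and $g\ge1$, there is a group $\Gamma$ of order at most $d^{12g}$ with elements $a_1,\dots,a_d$ such that no nonempty reduced word of length at most $g$ in the $a_b^{\pm1}$ equals the identity.*

Set
$$d=\lfloor C_0\lambda\rfloor,\qquad g=\Big\lfloor\frac{\delta\log n}{24\log d}\Big\rfloor,\qquad \ell=\Big\lfloor\frac g{32\alpha}\Big\rfloor,\qquad K=\lfloor k/2\rfloor-1,\qquad L=K\ell.$$
If $\ell=0$, then (a) is vacuous. So assume $\ell\ge1$, which implies $\alpha\le\log n$. Lemma 6.2 gives $|\Gamma|\le n^{\delta/2}$, and hence
$$N=\Big\lfloor\frac{n}{(k+1)(L+1)|\Gamma|}\Big\rfloor\ge n^\delta.$$

Take one chain, with edges of weight 1, for each $(j,x,y)\in\{0,\dots,L\}\times\Gamma\times[N]$. We call $j$ its *layer*. For each $j<L$, $x\in\Gamma$ and *colour* $b\in[d]$, draw an independent uniform permutation $\pi$ of $[N]$. For every $y$, add a **link** of weight $k$ from the last vertex of chain $(j,x,y)$ to the first vertex of chain $(j+1,xa_b,\pi(y))$. Pad with isolated vertices. Since $d\le k$, the graph has at most $2n$ edges and maximum degree at most $k+1$.

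For $q=(b,x,y)$, the **track** $P_q$ starts at chain $(0,x,y)$ and follows the links of colour $b$. There are $D=d|\Gamma|N$ tracks. Let $Z_q$ be the chains of $P_q$ in layers $1,\dots,L$. Let $U_q$ be the last vertices of its chains in layers $0,\ell,\dots,K\ell$. These $K+1$ terminals delimit $K$ **segments**, each with $\ell$ links and $\ell$ chains.

### 6.2 The lower bound

We verify the two conditions of Lemma 4.2.

**Lemma 6.3.** *For every fixed $A$, $\Pr[A\subseteq Z]\le(e/N)^{|A|}$.*

*Proof.* Fix $b$, $x$ and $j\ge1$. Map each $y$ to the third coordinate of the layer-$j$ chain of track $(b,x,y)$. This is the map for layer $j-1$ composed with a fresh uniform permutation. Different pairs $(b,x)$ use different permutations. So all these maps are independent uniform permutations.

A pair in $A$ either is impossible or prescribes one value of one map. A uniform permutation takes $s$ prescribed values with probability at most $(N-s)!/N!\le(N!)^{-s/N}\le(e/N)^s$. ∎

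**Lemma 6.4.** *Every $\alpha$-approximate tree $S$ for $U_q$ contains at least $3L/8$ chains of $Z_q$, and meets at most $3\alpha L$ chains in total.*

*Proof.* We first observe that every cycle has more than $g$ links. Follow the cycle, writing $a_b$ for a link of colour $b$ crossed forwards and $a_b^{-1}$ for one crossed backwards. The word is nonempty and equals the identity. It is reduced, because each chain has at most one incoming and one outgoing link of each colour. Now apply Lemma 6.2.

The track shows that $\mathrm{OPT}\le2kL$. So $S$ has at most $2\alpha L$ links, and meets at most $2\alpha L+1\le3\alpha L$ chains.

Order the terminals cyclically along an Euler tour of $S$. The paths in $S$ from each terminal to its successor have at most $4\alpha K\ell$ links in total. Thus at least $3K/4$ of these paths have at most $16\alpha\ell$ links.

Consider one such path. Its endpoints are at most $16\alpha\ell$ layers apart, so the part of $P_q$ between them also has at most $16\alpha\ell$ links. If the two paths differed, their union would contain a cycle with at most $32\alpha\ell\le g$ links. So they coincide, and $S$ contains a segment adjacent to the starting terminal.

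Each segment is adjacent to two terminals. Hence $S$ contains at least $3K/8$ segments, and therefore at least $3L/8$ chains of $Z_q$. ∎

*Proof of Theorem 6.1(a).* Apply Lemma 4.2 with $p=e/N$ and $f=3\alpha L$. We have $|Z|=DL\ge dn/(8k)$, $\log(1/p)\ge\frac\delta2\log n$, and $3\alpha\sqrt p\le1$. Dividing by $DL\log n$ gives
$$\frac\delta2\le c\left(\frac1{\log n}+\frac{8\lambda}{d}+\frac kL\Big(\frac TD+1\Big)\right).$$
For large $C_0$ and $n$, the first two terms contribute at most $\delta/4$. Since $L\ge k\ell/4$, we obtain $T/D\ge\delta\ell/(16c)-1$. The theorem follows because $\log d=O(\log\lambda)$. ∎

### 6.3 Reaching the threshold

Hajiaghayi [Haj26] proves that every connected weighted graph has a distribution over its spanning trees $F$ such that $\mathbb E[\mathrm{dist}_F(u,v)]=O(\log n)\,w(uv)$ for every edge $uv$. This is a recent preprint. Using the earlier bound of [AN19] instead would give (b) with ratio $O(\log n\log\log n)$.

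*Proof of Theorem 6.1(b).* Sample such a tree in each component during preprocessing, and always output the minimal subtree spanning the terminals. Replacing each edge of an optimal Steiner tree by its path in $F$ covers this subtree. So its expected weight is $O(\log n)\cdot\mathrm{OPT}$, and Markov's inequality gives success probability $2/3$.

To maintain the subtree, use Euler tour labels as in [GL20]. Each vertex stores a tour position. Each tree edge stores the interval of positions below it and the number of terminals in that interval. Each machine stores the total number of terminals.

For a batch, broadcast the position and sign of every update. This takes $O(1)$ rounds by Lemma 4.1, and the counts are then updated locally. An edge is reported exactly when its count is positive and less than the total. ∎

## 7 The Cost of Initialisation

So far, preprocessing has been free. Now the machines start with only their share of a nonempty graph, and initialisation costs rounds, as it does in [GL20].

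**Theorem 7.1.** *For every constant $\alpha\ge1$ there is $\gamma>0$ such that the following holds for $k\ge12$. If an $\alpha$-approximation initialises in at most $T_0$ rounds and handles every batch of four terminal updates in at most $R$ rounds, then*
$$T_0+nR=\Omega\!\left(\frac{n^{1+\gamma}}{k^2\log n}\right).$$
*This holds with two terminals and unlimited space, even if any machine may report any edge. One can take $\gamma=1$ for $\alpha<2$ and $\gamma=1/2$ for $\alpha<3$.*

In particular, if $T_0=O(n/k+\log n)$ and $k\le n^{\gamma/2}$, then $R=\Omega(n^\gamma/(k^2\log n))$.

We need a distributional form of set disjointness, derived in the appendix. Let $\mathcal D_N$ give each of $N$ elements to Alice only, to Bob only, or to neither, independently and uniformly. It then gives one uniformly random element to both.

**Lemma 7.2.** *Finding the common element under $\mathcal D_N$ with probability at least $1/48$ requires $\Omega(N)$ bits of communication.*

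*Proof of Theorem 7.1.* Let $g$ be the least even integer greater than $2\alpha$. Take a bipartite graph $(X,Y,F)$ with at most $n/2$ vertices, girth at least $g$, and $|F|=\Omega(n^{1+\gamma})$. Complete bipartite graphs work for $g=4$, incidence graphs of projective planes for $g=6$, and Erdős's probabilistic construction in general.

Make two copies $v',v''$ of each vertex. Join them by an edge of weight 1 if $v\in Y$, and of weight $n^2$ if $v\in X$. Draw two subsets of $F$ from $\mathcal D_{|F|}$. Place one in the first copy and the other in the second, with edges of weight $n$. Let $e^*$ be their common edge. The batches run through the terminal pairs $\{x',x''\}$ for $x\in X$.

Suppose $e^*=xy$, and call the batch for $x$ *crucial*. For this batch $\mathrm{OPT}\le2n+1$. A correct output therefore has fewer than $g$ edges of weight $n$, and none of weight $n^2$. Its path from $x'$ to $x''$ projects to a nonempty closed walk in $F$ of length less than $g$. The edges of this walk form a tree, so each is used at least twice, and hence in both copies. Thus the output contains the copies of $e^*$.

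Give each machine to Alice or Bob by a fair coin. Call $uv\in F$ *private* if Alice hosts $u',v'$ and Bob hosts $u'',v''$. With probability at least $2/3-4/k\ge1/3$, the crucial batch is correct and the hosts of $x',y'$ are disjoint from those of $x'',y''$. Given this, $e^*$ is private with probability at least $1/16$.

So we can fix the assignment and the division of the machines so that, with probability at least $1/48$, the edge $e^*$ is private and the crucial batch is correct. There are then $N\ge|F|/48$ private edges.

Given an input from $\mathcal D_N$, the players place it on the private edges and sample the other edges publicly. This produces the distribution above, conditioned on $e^*$ being private. Each player knows the inputs of their own machines, so they can simulate the algorithm with $O((T_0+nR)k^2\log n)$ bits.

After each batch, each player announces up to $g$ edges of weight $n$ reported on their side, and they test these for membership in both inputs. This adds $O(n\log n)$ bits and finds $e^*$ with probability at least $1/48$. Lemma 7.2 completes the proof. ∎

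## 8 Conclusion

The speed of dynamic MST extends to Steiner trees only at a price. With linear space, free preprocessing, and $k$ between a large constant and $n^{1/2-\delta}$, processing $k$ terminal updates in $O(1)$ rounds costs an approximation factor of $\Theta(\log n)$. For small enough $k$, insisting on an exact tree, or on a constant ratio with fast initialisation, makes the update time polynomial.

Our two algorithms handle only terminal updates and use centralised preprocessing. We do not know whether the lower bounds are tight for edge updates, or whether Theorem 6.1(a) is tight for $\alpha=o(\log n)$. We also do not settle the other question of Gilbert and Li, which asks whether an MST can absorb $k^2$ updates in $O(1)$ rounds when only one endpoint reports each edge.

## References

- [AD16] A. Abboud, S. Dahlgaard. Popular conjectures as a barrier for dynamic planar graph algorithms. FOCS 2016.
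- [AMV17] J. Alman, M. Mnich, V. Vassilevska Williams. Dynamic parameterized problems and algorithms. arXiv:1707.00362.
- [AN19] I. Abraham, O. Neiman. Using petal-decompositions to build a low stretch spanning tree. SIAM J. Comput., 2019.
- [Bar96] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.
- [BCK11] A. Bhalgat, D. Chakrabarty, S. Khanna. Optimal lower bounds for universal and differentially private Steiner trees and TSPs. APPROX 2011.
- [BW23] A. Bernstein, N. Wein. Closing the gap between directed hopsets and shortcut sets. SODA 2023.
- [CE06] D. Coppersmith, M. Elkin. Sparse sourcewise and pairwise distance preservers. SIAM J. Discrete Math., 2006.
- [Fre87] G. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. SIAM J. Comput., 1987.
- [GHMY26] J. Giliberti, M. Hajiaghayi, M. Mahdavi, X. Yang. Dynamic Steiner tree under edge updates. arXiv:2611.04506.
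- [GL20] S. Gilbert, L. Li. How fast can you update your MST? (Dynamic algorithms for cluster computing). arXiv:2002.06762.
- [Haj26] M. Hajiaghayi. Logarithmic embeddings into probabilistic spanning trees for distances and capacities. arXiv:2611.05189.
- [IW91] M. Imase, B. Waxman. Dynamic Steiner tree problem. SIAM J. Discrete Math., 1991.
- [KMB81] L. Kou, G. Markowsky, L. Berman. A fast algorithm for Steiner trees. Acta Informatica, 1981.
- [KNPR15] H. Klauck, D. Nanongkai, G. Pandurangan, P. Robinson. Distributed computation of large-scale graph problems. SODA 2015.
- [ŁOPSZ15] J. Łącki, J. Oćwieja, M. Pilipczuk, P. Sankowski, A. Zych. The power of dynamic distance oracles: efficient dynamic algorithms for the Steiner tree. STOC 2015.
- [LP21] Y. Long, S. Pettie. Planar distance oracles with better time-space tradeoffs. arXiv:2007.08585.
- [Mar82] G. Margulis. Explicit constructions of graphs without short cycles and low density codes. Combinatorica, 1982.
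- [MVV87] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.
- [NO21] K. Nowicki, K. Onak. Dynamic graph algorithms with batch updates in the massively parallel computation model. SODA 2021.
- [NS24] O. Neiman, I. Shabat. On the size overhead of pairwise spanners. arXiv:2311.13673.
- [PRS18] G. Pandurangan, P. Robinson, M. Scquizzato. On the distributed complexity of large-scale graph computations. SPAA 2018.
- [Raz92] A. Razborov. On the distributional complexity of disjointness. Theoret. Comput. Sci., 1992.
- [RZ25] P. Robinson, X. Zhu. Dynamic approximate maximum matching in the distributed vertex partition model. arXiv:2504.17338.
- [SVY09] C. Sommer, E. Verbin, W. Yu. Distance oracles for sparse graphs. FOCS 2009.

## A Omitted Proofs

### A.1 Lemma 6.2

By Sanov's theorem, the matrices
$$A=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
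freely generate a free group. Hence so do the conjugates $a_b=A^bBA^{-b}$ for $b\in[d]$. Each $a_b^{\pm1}$ has maximum absolute row sum at most $3(1+2d)^2\le27d^2\le d^3/2$.

A nonempty reduced word of length at most $g$ is therefore an integer matrix $W\ne I$. The entries of $W-I$ have absolute value at most $(d^3/2)^g+1<d^{3g}$. So $W$ is not the identity in $\Gamma=\mathrm{SL}_2(\mathbb Z/d^{3g}\mathbb Z)$, a group of order at most $d^{12g}$. ∎

### A.2 Lemma 7.2

Deciding with bounded error whether two subsets of $[N']$ intersect needs $\Omega(N')$ bits, even if they are promised to share at most one element [Raz92]. We reduce from this problem with $N'=\lfloor N/4\rfloor$.

The players exchange their set sizes and stop if either is zero. They publicly sample how many of $N-1$ elements have each of the three types in $\mathcal D_N$. With probability $1-o(1)$, all three counts are at least $N'$.

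They then add $N-N'$ public elements, none given to both players, so that the sampled counts are met if their sets intersect. Finally, they apply a public random permutation. For intersecting inputs, the result is within statistical distance $o(1)$ of $\mathcal D_N$.

The players run the assumed protocol and verify its answer. They find a common element with probability at least $1/48-o(1)$ if one exists, and never otherwise. A constant number of repetitions solves the promise problem, so the protocol must use $\Omega(N)$ bits. ∎
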